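# Using state space curvature for blind source separation with drifting sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear blind source separation (BSS) normally presupposes that the mixing function stays fixed while statistics are collected. We ask what can be separated when it never stays fixed. A uniformly elliptic diffusion is sampled $N$ times in a unit interval through an unknown invertible map. The map is smooth in space, Lipschitz in time, and does not react to the source. We show that the $k$th spatial derivative of the local covariance, at the current measurement, can be tracked with error of order $N^{-\frac13(2/3)^k}$. We also prove lower bounds with the same exponents, governed by the approximate isometries of the source's state space. For two independent Riemannian Brownian sources, in a region where curvature singles out their splitting, this gives exact minimax rates. The rate for the separating projectors is $N^{-4/27}$. Where a source's lowest-order curvature invariants form local coordinates, the rate for those coordinates is $N^{-4/27}$ if the source has three or more dimensions, and $N^{-8/81}$ if it has two. The state of a one-dimensional source cannot be estimated consistently.

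## 1. INTRODUCTION

A person who puts on distorting goggles eventually learns to see through them. Suppose, however, that the lenses keep deforming, about as quickly as the scene evolves. Every observation is then made through a different instrument, and old observations soon become useless. Can the independent parts of the scene still be told apart?

In nonlinear BSS, the measurements are a fixed unknown function of the sources. Levin [1] treated the local covariance of the measurement velocity as a metric on state space. Independent sources make this metric a product, and the projectors onto the sources commute with its curvature tensor. For sensors that change, he proposed computing the metric from recent data, over a period long enough for the trajectory to cover state space. This requires the sensors to be much slower than the sources.

Here we drop that requirement and consider

$$y(t)=f_t(x(t)),\tag{1}$$

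where the unknown map $f_t$ may change in any way at a bounded rate. As in Singer and Coifman [2], the source is a diffusion, so velocity covariance is replaced by the covariance of increments.

A rough calculation shows the difficulty. In time $T$ the source moves a distance $T^{1/2}$, over which curvature changes the metric by an amount of order $T$. The drift of the sensors also changes the metric by order $T$. A quadratic fit therefore confuses curvature with drift, however short the window and however dense the sampling. We resolve this with a cascade of time scales, one for each derivative. Each stage multiplies the exponent of the error by $2/3$, and we show that this loss is unavoidable for the separation problem.

This differs from earlier work in several ways. Adaptive BSS algorithms such as [3] treat linear mixtures. The nonlinear identifiability theorems [4–6], including the recent one for latent diffusions [6], assume a single mixing function for all the data. The multidimensional minimax theory in [7] concerns a diffusivity that is independent of time. The closest idea comes from finance. Barucci et al. [8] obtain derivatives of a volatility function from one path by iterating quadratic covariations, and the first iterate is studied statistically as the leverage effect [9]. To our knowledge, neither the sharp accuracy of this iteration under a drifting coefficient nor a minimax rate for BSS with drifting nonlinear sensors was known. We also borrow the normalized least-mean-squares recursion [10], Cartan's use of curvature invariants as coordinates, and a notion of regular point modeled on Nomizu's [11].

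Section 2 constructs the estimator, states the lower bound, and derives the rates for separation. Section 3 gives examples, and Section 4 discusses the results. The lower bound is proved in the Appendix.

## 2. THEORY

Let $g$ be a smooth metric on $\mathbb R^n$ such that $g$, $g^{-1}$ and each derivative of $g$ are bounded. The source obeys

$$dx=b\,dt+g^{-1/2}(x)\,dW,\qquad 0\le t\le1,\tag{2}$$

where $W$ is a Wiener process and $b$ is bounded and adapted. The Brownian motion of $g$ is a special case.

Fix $L>1$ and an integer $\nu\ge4$. Let $\mathcal F$ be the class of nonrandom families of $C^\nu$ diffeomorphisms $f_t$ of $\mathbb R^n$ that satisfy, in operator norm,

$$|(Df_t)^{-1}|\le L,\quad |D^jf_t|\le L\ \ (1\le j\le\nu),\quad |D^jf_t-D^jf_s|\le L|t-s|\ \ (0\le j\le\nu).\tag{3}$$

The data are the values of Eq. (1) at $t=0,1/N,\dots,1$. Write $u_t=f_t^{-1}$. The metric in measurement coordinates is $g_t=u_t^*g$. By Itô's formula, $y$ has bounded drift and local covariance $a_t(y)=g_t(y)^{-1}$. The blind observer is given a constant $\lambda$ with $\lambda^{-1}\le a_t\le\lambda$, but is not given $g$, $b$ or $f$.

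For large $N$, choose time scales

$$T_i\asymp N^{-\frac13(2/3)^i},\qquad i=0,\dots,k,\tag{4}$$

such that $NT_0$ and $T_{i+1}/(3T_i)$ are integers. Here $\asymp$ means equality up to bounded factors. The first four exponents are $1/3$, $2/9$, $4/27$ and $8/81$, and

$$NT_0^3\asymp1,\qquad T_i\asymp T_{i+1}^{3/2}.\tag{5}$$

A random quantity is called $O(\delta)$ if, for every finite $r$, its $L^r$ norm is at most $C_r\delta$, uniformly in $N$, in time, and in $f\in\mathcal F$. We write $\mathbb E_t$ for expectation given the past at time $t$.

**Theorem 1.** *Let $\nu\ge k+4$. At every sample time $t\ge1/2$, and for each $i\le k$, the blind observer can estimate $(\partial_y^ia_t)(y(t))$ with error $O(T_i)$, using only the samples up to time $t$.*

*Proof.* Girsanov's theorem removes the drift of $y$. The density and its inverse have uniformly bounded moments of each order, so we may assume that $y$ is a martingale. By Eq. (3), the spatial derivatives of $a_t$ through order $k+2$ are bounded and Lipschitz in time. We will use the standard estimate

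$$y(s)-y(t)=a_t^{1/2}(y(t))\,(\widetilde W_s-\widetilde W_t)+O(s-t),\qquad s\ge t,\tag{6}$$

where $\widetilde W$ is the Wiener process driving $y$. It also holds conditionally on the past at $t$.

Call the intervals $[jT_i,(j+1)T_i]$ the cells of level $i$, and put $\tau_i=\frac12-2^{-i-1}$. We prove the following assertion by induction on $i$. For each component $\varphi$ of $\partial_y^ia$ and each level-$i$ cell $I=[s,s+T_i]$ with $s\ge\tau_i$, there is a statistic $Z_I$, available at the end of $I$, such that

$$Z_I=\frac1{T_i}\int_I\varphi_t(y(t))\,dt+\epsilon_I,\qquad \epsilon_I=O(T_i),\qquad \mathbb E_s\epsilon_I=O(T_i^{3/2}).\tag{7}$$

For $i=0$, sum the outer products of the sampled increments in $I$ and divide by $T_0$. The error is a sum of martingale differences, of total size $O((NT_0)^{-1/2})=O(T_0)$.

Now assume Eq. (7) at level $i$, and abbreviate $T=T_i$. Group the cells into cycles of three. In a cycle beginning at time $t$, let $I'$ and $I$ be the first and last cells, and let $\xi$ be the increment of $y$ across the middle cell. Let $\bar y_I$ be the mean of the samples in $I$. It differs from the time average by $O(N^{-1/2})=O(T^{3/2})$. Put

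$$z=\bar y_I-\bar y_{I'},\qquad p=(\partial_y\varphi_t)(y(t)),$$

where $p$ is a row vector.

*A rough estimate of the gradient.* Start from $\hat p=0$ at the first cycle after $\tau_i$. At the end of each cycle, form a residual and update:

$$\rho=Z_I-Z_{I'}-\hat pz,\qquad \hat p_{\rm new}=\hat p+\frac{\rho\,z^{\mathsf T}}{T+|z|^2}.\tag{8}$$

Taylor's formula and Eq. (7) give $\rho=(p-\hat p)z+O(T)$. Moreover, $p$ changes by $O(T^{1/2})$ from one cycle to the next. Hence $e=\hat p-p$ satisfies

$$e_{\rm new}=e\left(1-\frac{zz^{\mathsf T}}{T+|z|^2}\right)+O(T^{1/2}).$$

The squared length of the first term is at most $|e|^2-(ez)^2/(T+|z|^2)$. By Eq. (6), $z/\sqrt T$ is conditionally within $O(T^{1/2})$ of a centered Gaussian vector with covariance comparable to the identity. So the first term is never longer than $e$, and it is shorter by a fixed factor with conditional probability bounded below. It follows that

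$$\|e_{\rm new}\|_{L^r}\le(1-c_r)\|e\|_{L^r}+C_rT^{1/2}.$$

After time $\tau_{i+1}$ the initial error has decayed, and

$$\hat p-p=O(T^{1/2}),\qquad \rho=O(T).\tag{9}$$

At a sample time $s\ge1/2$, take $I$ and $\hat p$ from the last completed cycle. Then

$$Z_I+\hat p\,(y(s)-\bar y_I)=\varphi_s(y(s))+O(T).$$

This proves the theorem at level $i$.

*A nearly unbiased estimate of the gradient.* Suppose $i<k$, and consider a cycle after time $\tau_{i+1}$. Write $a=a_t(y(t))$. Let $\hat a$ be the sum of the outer products of the increments in the preceding cell, divided by $T$, with its eigenvalues clipped to $[\lambda^{-1},\lambda]$. Then $\hat a-a=O(T^{1/2})$. Define

$$M=\hat p+T^{-1}\rho\,\xi^{\mathsf T}\hat a^{-1}.\tag{10}$$

By Eq. (9), $M-p=O(T^{1/2})$. To find its conditional mean, expand one order further:

$$\rho=\rho_0+(p-\hat p)z+Q+\epsilon_I-\epsilon_{I'}+O(T^{3/2}).$$

Here $\rho_0$ is the average of $\varphi_s(y(t))$ over $s\in I$ minus its average over $s\in I'$. The term $Q$ is the same difference of averages for $\frac12\partial_y^2\varphi_t(y(t))[y(s)-y(t)]^2$. Multiply by $\xi^{\mathsf T}$ and apply $\mathbb E_t$.

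1. The term $\rho_0$ contributes zero. It is known at time $t$, because the sensors do not react to the source.
2. The term $\epsilon_{I'}$ contributes zero, because it is known before the middle cell.
3. The term $\epsilon_I$ contributes $O(T^2)$ by Eq. (7), because $\xi$ is known before $I$.
4. The term $Q$ contributes $O(T^2)$ by Eq. (6), because centered Gaussian third moments vanish.
5. The martingale property gives $\mathbb E_tz\xi^{\mathsf T}=\mathbb E_t\xi\xi^{\mathsf T}=Ta+O(T^{3/2})$.

Therefore

$$\mathbb E_tM=\hat p+(p-\hat p)a\hat a^{-1}+O(T)=p+O(T).$$

The average of $(\partial_y\varphi_s)(y(s))$ over the cycle also equals $p+O(T^{1/2})$ and has conditional mean $p+O(T)$. Thus $M$ differs from that average by a martingale difference of size $O(T^{1/2})$ and a remainder $O(T)$.

Finally, average $M$ over the $T_{i+1}/(3T)$ cycles in a cell of level $i+1$. By Burkholder's inequality and Eq. (5), the error is $O(T/T_{i+1}^{1/2})=O(T_{i+1})$. Its conditional mean is $O(T)=O(T_{i+1}^{3/2})$. This is Eq. (7) at level $i+1$. ∎

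One might hope to do better, because $g_t$ is not an arbitrary time-dependent metric. It is a single metric seen in moving coordinates. The next theorem limits what this structure can provide, even to an observer who knows $g$.

A *feature* is a smooth, possibly vector-valued, function $F(x,H)$ of a point and an invertible matrix. Its value at time $t$ is

$$F_t=F\big(x(t),Du_t(y(t))\big).$$

Let $j^i$ denote the collection of derivatives of orders $0,\dots,i$, and let $\mathcal L$ denote the Lie derivative. A vector field $K$ is *Killing to order $i$* at $x$ if $j^i(\mathcal L_Kg)(x)=0$. A point is *$k$-regular* if, for each $i<k$, the linear map $K\mapsto j^i(\mathcal L_Kg)(x)$ has constant rank for $x$ near that point. Since rank is lower semicontinuous, these points form an open dense set.

**Theorem 2.** *Let $x(t)$ be the Brownian motion of $g$, with any fixed initial law, and let $k\ge1$. Suppose that $K$ is Killing to order $k-1$ at a $k$-regular point $x_0$, and that*

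$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}F\big(x_0+\varepsilon K(x_0),\,1+\varepsilon DK(x_0)\big)\ne0.\tag{11}$$

*For every neighborhood $U$ of $x_0$ there is a $c>0$ with the following property. For all large $N$ and every estimator $\hat F$, which may depend on $g$, some $f\in\mathcal F$ gives*

$$\Pr\big(x(1)\in U,\ |\hat F-F_1|\ge cT_k\big)\ge c.$$

*These $f$ can be chosen so that $Df_t$ tends uniformly to the identity as $N\to\infty$.*

We now apply both theorems to separation. Suppose that $x=(x_A,x_B)$, with dimensions $n_A,n_B\ge1$, and that

$$g(x)=g_A(x_A)\oplus g_B(x_B).\tag{12}$$

Let $A$ and $B$ be the coordinate projectors. In measurement coordinates the first becomes the feature $\tilde A=H^{-1}AH$. Both projectors commute with all curvature operators $R(v,w)$, which is the criterion of [1]. Let $\Omega$ be a compact set with nonempty interior on which the criterion is decisive:

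**(R)** At each point of $\Omega$, every $g$-symmetric matrix commuting with all curvature operators is a linear combination of $A$ and $B$.

With $\mathrm{Ric}_A$ the Ricci endomorphism of $g_A$, define the source signals

$$s_A=\begin{cases}\big(\operatorname{tr}\mathrm{Ric}_A,\ \operatorname{tr}\mathrm{Ric}_A^2,\dots,\operatorname{tr}\mathrm{Ric}_A^{n_A}\big),&n_A\ge3,\\[2pt] \big(\kappa,\ |\nabla\kappa|^2\big),&n_A=2,\end{cases}\tag{13}$$

where $\kappa$ is the Gaussian curvature of $g_A$. These are functions of $x_A$ alone, and they do not depend on time or on the sensors.

A blind method cannot name its outputs. We therefore let an estimator return two complementary projectors, each with its signals, and we compare the nearer output with source $A$. The *risk* is the $L^2$ norm of the error at time $1$ on the event $x(1)\in\Omega$, maximized over $f\in\mathcal F$.

**Theorem 3.** *Assume Eq. (12), condition (R), and $\nu\ge7$. Let $x(t)$ be the Brownian motion of $g$.*

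*(a) The smallest possible risk for $\tilde A$ is $\asymp N^{-4/27}$.*

*(b) Suppose $s_A$ is a local coordinate system for $x_A$ at some interior point of $\Omega$. The smallest possible risk for $(\tilde A,s_A)$ is $\asymp N^{-4/27}$ if $n_A\ge3$, and $\asymp N^{-8/81}$ if $n_A=2$. The same lower bounds hold for a single estimate of $s_A$ alone.*

*(c) If $n_A=1$ and $g_A=1$, the risk of any estimate of $x_A(1)$ is bounded away from zero.*

*The upper bounds are attained by the blind observer, and they hold for every bounded drift in Eq. (2). The lower bounds hold even when $g$ is known.*

*Proof.* Take the estimates from Theorem 1, and clip the eigenvalues of the estimated $a$ to $[\lambda^{-1},\lambda]$. Substitution gives the curvature tensor with error $O(T_2)$ and $\nabla\mathrm{Ric}$ with error $O(T_3)$.

In the orthonormal frame $a^{1/2}$, consider the quadratic form

$$S\longmapsto\sum_{l,m}\big|R_{lm}S-SR_{lm}\big|^2$$

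on traceless symmetric matrices, where the $R_{lm}$ are the curvature operators. By (R), its kernel is spanned by the matrix representing $A/n_A-B/n_B$. Its next eigenvalue does not depend on the frame and is bounded below on $\Omega$. So the lowest unit eigenvector of the estimated form has error $O(T_2)$, up to sign. The projectors onto the positive and nonpositive eigenspaces of that matrix, returned to measurement coordinates, estimate the two source projectors with error $O(T_2)$.

The signals are then computed from

$$\operatorname{tr}\mathrm{Ric}_A^j=\operatorname{tr}\big[(\tilde A\,\mathrm{Ric})^j\big],\qquad \kappa=\tfrac12\operatorname{tr}(\tilde A\,\mathrm{Ric}),\qquad \nabla\kappa=\tfrac12\operatorname{tr}(\tilde A\,\nabla\mathrm{Ric}).$$

The last two identities are for $n_A=2$, and the last uses the fact that $\tilde A$ is parallel. This proves the upper bounds.

For the lower bounds, choose a $3$-regular interior point $x_0$ of $\Omega$. In case (b), choose it where $s_A$ is a coordinate system. Take a curve $c_\varepsilon$ with $c_0=x_0$, and a smooth family of linear isometries $Q_\varepsilon$ from the tangent space at $x_0$ to that at $c_\varepsilon$, with $Q_0=1$. Put

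$$K=\frac d{d\varepsilon}\Big|_{\varepsilon=0}\ \exp_{c_\varepsilon}\circ\,Q_\varepsilon\circ\exp_{x_0}^{-1}.\tag{14}$$

Every metric is Euclidean to first order in normal coordinates, so $K$ is Killing to order one at $x_0$. For (a), keep $c_\varepsilon$ fixed and rotate an $A$ direction toward a $B$ direction. For (b) with $n_A\ge3$, move $c_\varepsilon$ in an $A$ direction. In both cases Eq. (11) holds, and Theorem 2 applies with $k=2$.

If $n_A=2$, use Eq. (14) on the $A$ factor alone, with $c_\varepsilon$ running along a level curve of $\kappa$. In normal coordinates, the second-order jet of a surface metric depends only on $\kappa$. Hence this $K$ is Killing to order two. It changes $|\nabla\kappa|^2$, because $s_A$ is a coordinate system. So Theorem 2 applies with $k=3$.

The freedom to exchange outputs does not affect these bounds. For the sensors in Theorem 2, $\tilde A\to A$, so an accurate output can be recognized by the closeness of its projector to $A$.

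For (c), compare $f_t(x)=x$ with $f_t(x)=(x_A+\gamma t,x_B)$, where $\gamma>0$ is small and fixed. By Girsanov's theorem, the two laws of the whole path $y$ are equivalent, and they do not depend on $N$. They therefore overlap by a fixed amount on the event that $y(1)$ lies in a small ball well inside $\Omega$. On that event, the two values of $x_A(1)$ differ by $\gamma$. ∎

## 3. EXAMPLES

We specify each metric near the origin, extend it to $\mathbb R^n$ factor by factor, and take $\Omega$ to be a small closed ball. Condition (R) holds whenever at most one factor is a line and the curvature operators of each other factor span all of its skew matrices. Indeed, commutation then forces the off-diagonal block of a symmetric matrix to vanish and its diagonal blocks to be scalar.

First, consider the geometry simulated in [1], with one particle on a spherical patch and another on a line, and let both diffuse. Condition (R) holds. An observer with drifting sensors can therefore tell which measurement directions belong to which particle, with optimal error $N^{-4/27}$. However, exact Killing fields point in every direction. Theorem 2 applies for every $k$, so neither particle's position can be recovered at any power rate.

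Next, replace the sphere by an uneven surface with metric $e^{2w}(dx_1^2+dx_2^2)$, where $w$ and $dw$ vanish at the origin. Since $\kappa=-e^{-2w}\Delta w$, the Taylor coefficients of $w$ can be chosen successively to give

$$\kappa=1+x_1+x_1x_2$$

through second order. Then $|\nabla\kappa|^2=1+2x_2$ through first order, so $s_A$ is a coordinate system. The particle can now be located. Its coordinate across the level curves of $\kappa$ is recovered at rate $N^{-4/27}$, while the optimal rate along them is $N^{-8/81}$.

Finally, in dimension $d\ge3$, take the metric $e^{2w}\sum_i dx_i^2$ with

$$w=\sum_{i=1}^d\left(\frac{i\,x_i^2}{2}+\frac{x_i^3}{6}\right).$$

At the origin the curvature operator is diagonal on coordinate planes, with nonzero sectional curvatures $-(i+j)$. Through first order, the Ricci eigenvalues are

$$-(d-2)(i+x_i)-\sum_j(j+x_j),\qquad i=1,\dots,d.$$

They are distinct and have independent differentials, so their power sums are coordinates. If two such sources are mixed by any $f\in\mathcal F$, their complete states in $\Omega$ are recovered, in these coordinates, at the optimal rate $N^{-4/27}$.

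## 4. DISCUSSION

For diffusing sources, geometric BSS does not require the sensors to hold still while the trajectory covers state space. Curvature can be read from the recent trajectory, and it supplies a frame of reference that the sensors cannot alter. In the cases covered by Theorem 3, the attainable accuracy is set by the number of derivatives of the metric needed to detect a displacement. This explains why a source with more dimensions can be easier to locate. A line has no curvature invariant. A surface has only one at second order, so its other coordinate requires a third derivative. From dimension three onward, second derivatives can supply all of the coordinates.

The price of drift is high. At the rate $N^{-4/27}$, halving the error takes about a hundred times as many samples. At the rate $N^{-8/81}$, it takes about a thousand times as many. Theorem 2 shows that no other method improves these worst-case exponents.

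The results have several limitations. The sources are diffusions, whereas the trajectories in [1] have velocities. The measurements are noiseless, and the sensors do not respond to the source. The constants depend on the dimension and the geometry, and the signals in Eq. (13) are in general only local coordinates. Finally, the exponents belong to sensors that are Lipschitz in time. We have not determined the rates for smoother or rougher drift.

## APPENDIX: PROOF OF THEOREM 2

We choose the sensors at random, independently of the source, with fluctuations on each of the scales $T_0,\dots,T_k$. Holding the data fixed, we then alter the sensors so that the feature changes. The alteration is a slow motion along $K$, together with faster corrections that hide its effect on the metric near the current measurement. Each correction is small enough to pass for a random fluctuation on its own scale.

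**A comparison of laws.** We use a discrete form of a Hellinger bound from [12]. Let $P$ and $P'$ be laws of a finite sequence, with conditional kernels $P_j$ and $P'_j$. Put $h_j=1-\int\sqrt{dP_j\,dP'_j}$, a function of the preceding terms. Then, for $0<\gamma<1$,

$$\mathrm{TV}(P,P')\le2\sqrt{2\gamma}+P'\Big(\sum_jh_j>\gamma\Big).\tag{15}$$

To see this, first suppose that $\sum h_j\le\gamma$ always. The affinity $\int\sqrt{dP\,dP'}$ is the expectation of $\prod(1-h_j)$ under the kernels $\sqrt{dP_j\,dP'_j}/(1-h_j)$. It is thus at least $1-\gamma$, which gives $\mathrm{TV}\le\sqrt{2\gamma}$.

In general, modify $P$ by switching to the kernels of $P'$ as soon as the sum would exceed $\gamma$. The modified law is within $\sqrt{2\gamma}$ of $P'$. Its distance from $P$ is at most the probability of a switch, which is at most $P'(\sum h_j>\gamma)+\sqrt{2\gamma}$. This proves Eq. (15).

**Random sensors.** Choose small concentric balls $U_1\Subset U_2\Subset U_3\Subset U$ about $x_0$, inside the region where the ranks are constant. Let $\mathcal V$ consist of the polynomial vector fields of degree at most $k$, multiplied by a fixed smooth cutoff equal to one on $U_3$. Give this finite-dimensional space a Euclidean norm.

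By constancy of rank, there is a continuous family $K_y\in\mathcal V$, for $y\in\overline{U_1}$, such that $K_y$ is Killing to order $k-1$ at $y$ and $K_{x_0}$ has the same $k$-jet at $x_0$ as $K$. Shrink $U_1$ so that the derivative in Eq. (11), taken at $y$ along $K_y$, stays bounded away from zero.

From now on, write $T=T_k$. Divide $[1-T,1]$ into nested cells of lengths $T_k,\dots,T_0$. To each cell attach an independent random element of $\mathcal V$. Their common density has a smooth square root and is supported in a small ball. Let $\theta_t$ be the sum of the $k+1$ elements attached to the cells containing $t$. Put $f_t=\mathrm{id}$ until time $1-T$, and afterwards solve

$$\partial_tf_t=-\theta_t\circ f_t,\qquad\text{so that}\qquad\partial_tg_t=\mathcal L_{\theta_t}g_t.\tag{16}$$

If the support is small enough and $N$ is large, every such $f$ belongs to $\mathcal F$ and satisfies $|Df_t-1|\le CT$. Let $P$ be the joint law of the cell variables and the samples. Note that $y(t)-y(s)=O(|t-s|^{1/2})$.

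**The alteration.** To the variable of each level-$i$ cell we add a correction $v^i\in\mathcal V$, chosen at the start of that cell. Primes denote the sensors and metrics obtained from the altered variables. The path $y$ is unchanged. Using the corrections in force at time $t$, put

$$V^i=v^k+\dots+v^i,\qquad \Delta_t=g'_t-g_t,\qquad d_i(t)=|j^i\Delta_t(y(t))|.$$

Equation (16) gives

$$\partial_t\Delta_t=\mathcal L_{\theta_t}\Delta_t+\mathcal L_{V^0}g'_t.\tag{17}$$

Fix a small $\gamma>0$. The constants in the estimates below do not depend on it. All corrections will have norm at most $C\gamma$. Smooth dependence of flows then gives

$$\|\Delta_t\|_{C^{k+1}}\le C\gamma T.\tag{18}$$

At a time $s$ with $y(s)\in U_2$, and for $i<k$, define

$$\Lambda_iV=j^i(\mathcal L_Vg'_s)(y(s)),\qquad \mathcal R_i=\Lambda_i(\ker\Lambda_{i-1}),$$

with the conventions $\Lambda_{-1}=0$ and $d_{-1}=0$. Since $g'_s$ is the pullback of $g$ by a map close to the identity, these linear maps have constant rank and uniformly bounded pseudoinverses. We claim that $e=j^i\Delta_s(y(s))$ satisfies

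$$\operatorname{dist}(e,\mathcal R_i)\le C\big(d_i(s)^2+d_{i-1}(s)\big).\tag{19}$$

Indeed, the map $(y,j^{i+1}u(y))\mapsto(y,j^i(u^*g)(y))$ has constant rank near the identity jet at $x_0$. By the rank theorem its local image is a submanifold, fibered over $y$. We take the balls small enough for this description to apply. The jets of $g_s$ and $g'_s$ at $y(s)$ lie in one fiber, whose tangent space at the latter is the range of $\Lambda_i$. Hence $|e-\Lambda_iV|\le Cd_i^2$ for some $V$. It follows that $|\Lambda_{i-1}V|\le C(d_i^2+d_{i-1})$. Subtracting a field of that size puts $V$ in $\ker\Lambda_{i-1}$, which proves Eq. (19).

We can now define the corrections. Let $y_*=y(1-T)$. If $y_*\notin U_1$, all of them are zero. Otherwise, set $v^k=\gamma K_{y_*}$. At the start $s$ of a level-$i$ cell, $i<k$, let $\bar e$ be the orthogonal projection of $e$ onto $\mathcal R_i$, and choose $v^i$ of least norm such that

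$$\Lambda_iV^i=-\bar e/T_i.\tag{20}$$

When several cells start together, the coarser ones are treated first.

The sizes that we expect for $v^i/\gamma$ and $d_i/\gamma$ are

$$w_i=(T_i/T)^{1/2},\qquad \eta_i=T_iw_i.$$

By Eq. (5), $\eta_i\asymp\eta_{i+1}T_i^{1/2}$. We stop at the first sample time at which $y\notin U_2$, or $d_i>\gamma\eta_{i+1}$ for some $i<k$, or a proposed correction has $|v^i|>\gamma w_{i+1}$ for some $i<k$. Corrections that would begin at or after that time are set to zero. This ensures the bound $C\gamma$ used in Eq. (18).

**The size of the corrections.** Work on the event $y_*\in U_1$, up to and including the stopping time. We prove by downward induction on $i$ that

$$d_i(t)=O(\gamma\eta_i),\qquad v^i=O(\gamma w_i),\qquad j^{i-1}(\mathcal L_{V^i}g'_t)(y(t))=O(\gamma w_{i-1}).\tag{21}$$

The third assertion is omitted when $i=0$. At the stopping time, the assertions refer to the proposed corrections.

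For $i=k$, the first two follow from Eq. (18) and the definition of $v^k$.

At any level, the third follows from the first. At the start of a level-$i$ cell, the $(i-1)$-jet of $\mathcal L_{V^i}g'_s$ at $y(s)$ vanishes, and its $i$-jet is $O(\gamma w_i)$. This comes from Eq. (20), or from the choice of $K_{y_*}$ when $i=k$. During the cell, $y$ moves by $O(T_i^{1/2})$ and $g'$ changes by $O(T_i)$. Taylor's formula therefore bounds the $(i-1)$-jet by

$$O\big(\gamma w_iT_i^{1/2}+\gamma T_i\big)=O\big(\gamma T_iT^{-1/2}\big).$$

This is $O(\gamma w_{i-1})$, because $w_{i-1}\asymp T_i^{3/4}T^{-1/2}$.

Now let $i<k$, and assume Eq. (21) at all higher levels. On a level-$i$ cell starting at $s$, take the $i$-jet of Eq. (17) at the fixed point $y(s)$. There are three contributions.

1. The term $\mathcal L_{\theta_t}\Delta_t$ contributes at most $C\big(d_{i+1}(t)+\gamma T|y(t)-y(s)|\big)$, which is $O(\gamma w_i)$.
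2. The corrections of levels below $i$ contribute at most $C\gamma w_i$, by the stopping rule.
3. The field $V^i$ contributes $-\bar e/T_i+O(\gamma T_i)$, by Eq. (20).

Integrating, we obtain

$$j^i\Delta_t(y(s))=e-\frac{t-s}{T_i}\,\bar e+O(\gamma\eta_i).\tag{22}$$

Next, move the base point from $y(s)$ to $y(t)$, a distance $\ell=O(T_i^{1/2})$. By repeated use of the mean value inequality and Eq. (18), the jet changes by at most

$$C\sum_{i<l<k}d_l(t)\,\ell^{\,l-i}+C\gamma T\ell^{\,k-i}.$$

This is $O(\gamma\eta_i)$, since $\eta_lT_i^{(l-i)/2}\le C\eta_i$ for $i<l\le k$.

By Eqs. (18) and (19) and the stopping rule, $|e-\bar e|\le\frac12d_i(s)+C\gamma\eta_i$ for large $N$. Consequently,

$$d_i(s+T_i)\le\tfrac12d_i(s)+O(\gamma\eta_i).$$

Since $d_i(1-T)=0$, the first assertion of Eq. (21) holds at the cell boundaries, and then at all times by Eq. (22). For the second, Eq. (20) gives

$$|v^i|\le C\big(d_i(s)/T_i+|\Lambda_iV^{i+1}|\big)=O(\gamma w_i),$$

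where we used the third assertion at level $i+1$. This completes the induction.

The ratios $\eta_i/\eta_{i+1}$ and $w_i/w_{i+1}$ decay as powers of $N$. So does the displacement of $y$ over the final interval. Markov's inequality with a high moment, followed by a union bound over the sample times, shows that the probability of stopping tends to zero.

**The alteration is hard to detect.** List the cell variables and samples in chronological order, placing each cell variable just after the sample at the start of its cell. Each correction depends only on earlier entries, so the alteration can be inverted entry by entry. Let $P'$ be the law of the altered list. We compare its conditional kernels with those of $P$.

For a cell variable, the two kernels differ by translation through $v^i$. Their density has a smooth, compactly supported square root, so $h_j\le C|v^i|^2$.

For a sample, the two kernels are the transitions from the same point $y=y(t)$ through the sensors $f$ and $f'$. We use the near-diagonal heat kernel expansion [13, Section 5.1]. On a complete Riemannian manifold, the Brownian transition density with respect to volume is

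$$(2\pi\tau)^{-n/2}e^{-\operatorname{dist}(x,x')^2/2\tau}\,(1+\zeta),\qquad |\zeta|\le C\big(\tau+\operatorname{dist}(x,x')\big),$$

uniformly for small $\tau$, for $x$ in a compact set, and for $x'$ near $x$.

For $y\in U_2$ and $|y'-y|\le N^{-1/2}\log N$, Taylor's formula gives

$$\Big|\operatorname{dist}\big(u_t(y),u_{t+1/N}(y')\big)^2-g_t(y)[y'-y]^2\Big|\le CN^{-3/2}\log^3N.$$

On this ball, the transition density of $y$ therefore agrees with the Gaussian density of mean $y$ and covariance $g_t(y)^{-1}/N$, up to a relative error $CN^{-1/2}\log^3N$. Both laws put mass at most $C/N$ outside the ball, by the exponential martingale inequality. The same statements hold for $f'$, and the squared Hellinger distance between the two Gaussians is at most $Cd_0(t)^2$. Thus

$$h_j\le C\big(d_0(t)^2+N^{-1}\log^6N\big).$$

All $h_j$ vanish before time $1-T$, and also when $y_*\notin U_1$. The final interval contains $T/T_i$ cells of level $i$ and $NT$ sampling steps. By Eq. (21), the expectation of $\sum h_j$ on the event of no stopping is at most

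$$C\gamma^2\left(\sum_{i=0}^k\frac T{T_i}w_i^2+NT\eta_0^2\right)+CT\log^6N=C\gamma^2\big(k+1+NT_0^3\big)+o(1).$$

Equation (15) and Markov's inequality now give

$$\mathrm{TV}(P,P')\le C\sqrt\gamma+o(1).\tag{23}$$

**The alteration changes the feature.** Comparing the two flows in Eq. (16), and using Eq. (21), we find that when $y_*\in U_1$ and there is no stopping,

$$u'_1-u_1=\int_{1-T}^1V^0\,dt+O(\gamma T^2)=\gamma TK_{y_*}+O(\gamma Tw_{k-1})$$

in the $C^1$ norm. Here $w_{k-1}\to0$, and $y(1)-y_*=O(T^{1/2})$. Positivity of the heat kernel gives $\Pr(y_*\in U_1)\ge p_0>0$ for large $N$.

By Eq. (11), there is therefore a $c_1>0$ such that, with probability at least $p_0-o(1)$, both $u_1(y(1))$ and $u'_1(y(1))$ lie in $U$ and

$$|F'_1-F_1|\ge2c_1\gamma T.$$

The alteration leaves the samples unchanged, so $\hat F$ must miss one of these two values by at least $c_1\gamma T$. Let $\mathcal E$ be the event that $u_1(y(1))\in U$ and $|\hat F-F_1|\ge c_1\gamma T$. We have shown that

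$$P(\mathcal E)+P'(\mathcal E)\ge p_0-o(1).$$

Choose $\gamma$ so that $C\sqrt\gamma\le p_0/4$ in Eq. (23). Then $P(\mathcal E)\ge p_0/4$ for large $N$. Under $P$ the sensors are independent of the source, so the same bound holds for at least one nonrandom $f\in\mathcal F$. ∎
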